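# A lower bound for the Lagrangian relaxation approach to multiple alignment of random sequences

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze the Lagrangian bound of Althaus and Canzar for sum-of-pairs multiple sequence alignment on a fixed number $k\ge3$ of strings of length $n$ with independent, identically distributed letters. We allow affine gap costs and any fixed symmetric scoring matrix under which every letter scores strictly best against itself, such as BLOSUM62. With probability tending to one, the optimum lies $\Omega(n)$ below the sum of the optimal pairwise scores, whereas the best Lagrangian multipliers reduce that sum by only $O(n^{2/3}\log^{1/3}n)$. Moreover, every branch-and-bound tree that uses this bound and branches on single variables has $2^{\Omega(n)}$ leaves, already for three strings. If the score counts matches and the letters are uniform over a sufficiently large alphabet, the bound exceeds the optimum by a factor of $\Theta(\sqrt k)$.

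**Keywords** Sequence comparison · Lagrangian relaxation · Branch and bound · Random strings

## 1 Introduction

An exact algorithm for multiple sequence alignment needs a bound that detects when good pairwise alignments cannot be combined. We show that one of the main bounds designed for this purpose asymptotically detects almost none of the incompatibility among unrelated sequences. We first fix the model.

Let $s^1,\dots,s^k$ be strings over an alphabet $\Sigma$ of size $q\ge2$. An *alignment* inserts dashes so that the strings become the rows of a matrix. Two letters $a,b$ in the same column are *aligned* and earn $w(a,b)$, where $w$ is symmetric. For a pair of strings, a *gap* is a maximal run of letters of one string that are not aligned with letters of the other. A gap of length $l$ costs $c_{\rm open}+l\,c_{\rm ext}$, where $c_{\rm open},c_{\rm ext}\ge0$. Problem $(P)$ asks for the maximum $v(P)$ of the sum of the scores of all pairs. We assume throughout that

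$$w(a,a)>\max\{w(a,b),\,-2c_{\rm ext}\}\qquad\text{for all }a\ne b. \tag{1}$$

This holds for BLOSUM62 on the twenty amino acids, for unit-cost edit distance, and for longest common subsequences.

A *random string* has independent letters drawn from a fixed distribution $\mu$ with full support. Our input consists of $k$ independent random strings, each of length $n$. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$, all other parameters being fixed.

The simplest bound on $v(P)$ is the *pairwise upper bound* PUB, the sum of the optimal scores of all pairs (Carrillo and Lipman 1988). Althaus and Canzar (2008) strengthen it by dualizing an exponential family of inequalities, and use the result in a branch-and-bound (bb) algorithm. Their implementation solves many benchmark instances in a few nodes, but needs thousands of nodes on some short instances of low similarity. One may ask whether better multipliers, better heuristic solutions or a better branching rule would remove this difficulty. We prove that for random strings no combination of the three avoids an exponential tree, as long as one branches on single variables. For fixed $k$ the same instances are solvable in polynomial time by dynamic programming.

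Section 2 recalls the relaxation and related results, and Sect. 3 states our theorems. In Sect. 4 we separate the optimum from PUB. Section 5 treats the Lagrangian bound and the bb tree, and Sect. 6 treats large alphabets.

## 2 Previous work

The formulation goes back to Reinert (1999) and Althaus et al. (2006). Its nodes are the characters of the strings. A variable $x_{uv}$ indicates that $u$ and $v$ are aligned, and a variable $y_g$ indicates that the gap $g$ occurs. For characters $u,v$ of different strings, $z_{(u,v)}$ indicates that some character weakly to the right of $u$ is aligned with some character weakly to the left of $v$.

A *positioning arc* leads from a character to its successor. An *alignment arc* leads from a character to any character of another string, and $A_A$ denotes the set of alignment arcs. A *mixed cycle* is a directed cycle $M$ with at least one positioning arc. Every alignment satisfies the lifted mixed cycle inequalities

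$$\sum_{e\in M\cap A_A}(1-z_e)\ge1. \tag{2}$$

Althaus and Canzar (2008) dualize (2) with multipliers $\lambda\ge0$ and drop the transitivity inequalities

$$x_{uv}+x_{vv'}-x_{uv'}\le1. \tag{3}$$

The resulting problem $(LR_\lambda)$ splits into one problem for each pair of strings. The best bound is $v(LR)=\min_\lambda v(LR_\lambda)$, and $v(P)\le v(LR)\le\mathrm{PUB}$. We will only need weak duality: if we choose a distribution on the alignments of each pair, and the mean values of the variables satisfy the dualized inequalities, then $v(LR)$ is at least the total expected score.

The study of random strings began with Chvátal and Sankoff (1975). Rates of convergence for the mean score are due to Alexander (1994) and Lember et al. (2012), and to Gong et al. (2015) for several strings. Houdré and Matzinger (2009) transfer typical properties of short strings to most pieces of an optimal alignment. Lemma 4.1 is an instance of these methods.

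Our main obstacle is that optimal alignments are not unique. Lember et al. (2014) prove that extremal optimal alignments of sufficiently related strings stay close together, and report large distances for independent strings. Hauser and Matzinger (2013) use random letter changes to prove local uniqueness when the proportion of gaps is small. We also use resampling, but make no assumption on the number of gaps. We know of no earlier proof that $v(P)$ and PUB have different limiting constants.

The closest precedent for our overall plan is the work of Frieze and Pegden (2015). They separate the constant of the random Euclidean traveling salesman problem from that of its Held–Karp relaxation, and deduce bb trees of size $e^{\Omega(n/\log^6n)}$. In our setting a change to a single letter affects a whole row of the dynamic programming matrix, so a local obstruction cannot simply be planted. Our counting of leaves follows the adversary argument of Pudlák and Impagliazzo (2000).

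## 3 Outline

A *bb tree* is a finite binary tree in which every inner node fixes one variable $x$, $y$ or $z$ to 0 in one child and to 1 in the other. The bound at a node is the Lagrangian bound with optimal multipliers, with all fixings imposed in the pairwise subproblems. The tree *certifies* a value $U$ if every leaf has bound at most $U$ or has fixings that no alignment satisfies. An exact algorithm has to certify $v(P)$.

**Theorem 3.1** *Fix $k\ge3$, $\mu$, and a scoring scheme satisfying (1). There are $c,C>0$ such that $k$ independent random strings of length $n$ satisfy the following whp.*

(a) $v(P)\le\mathrm{PUB}-2cn$.

(b) $v(LR)\ge\mathrm{PUB}-Cn^{2/3}\log^{1/3}n$.

(c) *Every bb tree that certifies $v(P)+cn$ has at least $2^{cn}$ leaves.*

*Parts* (b) *and* (c) *remain true if the inequalities (3) are dualized as well.*

Thus the fraction of the gap $\mathrm{PUB}-v(P)$ that the relaxation closes tends to zero. The orders in (a) and (c) are best possible. All scores are $O(n)$, and there are only $2^{O(n)}$ alignments, so branching on the $x$-variables in a fixed order certifies $v(P)$ with $2^{O(n)}$ nodes.

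The constant $c$ obtained from our proof is extremely small. The next result shows that the gap can also be a large factor.

**Theorem 3.2** *Let $\mu$ be uniform, let $w(a,a)=1$ and $w(a,b)=0$ for $a\ne b$, and let gaps be free. For every $k\ge3$ and every fixed $q\ge q_0(k)$, whp $v(LR)/v(P)=\Theta(\sqrt k)$, with absolute implied constants.*

Most of the work goes into Theorem 3.1(a). Suppose that an alignment of $s,t,t'$ is almost optimal on all three pairs. If optimal pairwise alignments were unique, then $t$ and $t'$ would be placed along $s$ essentially independently. Independent placements sometimes put nearly equal words of $t$ and $t'$ at a small offset, and there the induced alignment of $t$ and $t'$ can be improved. Ties could allow the alignment to avoid all these places. We show that at a suitable scale they leave too little room to do so.

For (b) and (c) we use the fact that unrelated strings can be aligned along a shifted diagonal at little cost. The average of a left shift and a right shift satisfies all of (2).

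## 4 Separating the optimum from the pairwise bound

Adding $2c_{\rm ext}$ to all entries of $w$ and setting $c_{\rm ext}=0$ raises the score of every alignment of strings $u,v$ by the same amount. We therefore assume $c_{\rm ext}=0$ and $w(a,a)>\max\{0,w(a,b)\}$. Let $S(u,v)$ be the optimal pairwise score, and let $\sigma=\sum_a\mu(a)w(a,a)$. For a word $u$, let $\mu(u)$ be the product of the probabilities of its letters.

### 4.1 Chains of rectangles

We view an alignment of $s$ and $t$ as a monotone path in the dynamic programming grid, whose diagonal steps are the aligned pairs. The vertex $(i,j)$ lies in *row* $i$ at *position* $j$, where $i$ counts letters of $s$ and $j$ counts letters of $t$. Left and right refer to positions. With $K=2c_{\rm open}+2\max|w|$ we have the following facts.

- **(F1)** The score of a concatenation of two paths exceeds the sum of their scores by an amount in $[0,K]$, since at most two pairs of gaps merge. Hence exchanging a subpath for another gains at least the difference of their scores minus $2K$. These guaranteed gains add up over disjoint subpaths.
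- **(F2)** Inserting, deleting or replacing a letter changes $S$ by at most $K$.
- **(F3)** If a function of $m$ independent variables changes by at most $K'$ with each variable, then each of its two tails at distance $\xi$ from the mean has probability at most $\exp(-2\xi^2/(mK'^2))$ (McDiarmid 1989). In particular, the expected Hamming distance from a random string to a set $\mathcal U\subseteq\Sigma^m$ is at most $\sqrt{m\log(1/\mu(\mathcal U))/2}$.
- **(F4)** There are $\exp(O(n\log L/L))$ nondecreasing sequences of $O(n/L)$ integers in $[0,n]$.

Let $f(\alpha,\beta)$ be the mean of $S$ for independent random strings of lengths $\alpha,\beta$. By (F1), $f$ is superadditive, so $\gamma=\lim f(n,n)/(2n)=\sup f(n,n)/(2n)$ exists. By symmetry,

$$2f(\alpha,\beta)\le f(\alpha+\beta,\alpha+\beta)\le2\gamma(\alpha+\beta). \tag{4}$$

A rectangle $R$ of the grid corresponds to two substrings, of lengths $\alpha,\beta$ say. We write $|R|=\alpha+\beta$ for its *size* and $S(R)$ for its optimal score. We put $f(R)=f(\alpha,\beta)$ and define its *deficit* as $\operatorname{def}(R)=\gamma|R|-S(R)$. A *chain* is a sequence of rectangles in which each begins, in both coordinates, weakly after the previous one ends.

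The symbol $o_L(1)$ denotes a quantity that depends only on $L$, $\mu$ and the scoring scheme, and tends to zero as $L\to\infty$. Terms $o(n)$ are taken with all other parameters fixed.

**Lemma 4.1** *For fixed $L\ge4$, whp every chain of at most $3n/L$ rectangles satisfies $\sum_R|S(R)-f(R)|=O(n\sqrt{\log L/L})$. Moreover, $f(L,L)\ge2\gamma L-O(\sqrt{L\log L})$.*

*Proof* The rectangles of a chain use disjoint letters. Apply (F3) to $\sum\pm(S(R)-f(R))$, and take a union bound over chains and signs using (F4).

For the second claim, cut an optimal path into pieces of size $L-1$ or $L$ and a remainder. By (F1) and the first claim, the nonnegative numbers $\gamma|R|-f(R)$ sum to $O(n\sqrt{\log L/L})+o(n)$ whp. At least $2n/L-1$ of them are at least $\gamma L-f(L,L)/2-O(1)$, by (4) and (F2). Let $n\to\infty$. □

If the shorter string of a rectangle is copied into the longer one, the mean score is about $\sigma\min(\alpha,\beta)$. The next lemma shows that this is a substantial gain for every shape that a good path can use often.

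**Lemma 4.2** *We have $\gamma>0$. There is $\kappa>0$ such that $|R|\ge1/\kappa$ and $f(R)\ge(\gamma-\kappa)|R|$ together imply*

$$\sigma\min(\alpha,\beta)\ge(\gamma+\kappa)|R|. \tag{5}$$

*Proof* Choose a letter $a$ and $m$ with $mw(a,a)>2c_{\rm open}$. Cut both strings into words of length $m$, and align corresponding words only when both equal $a^m$. This proves $\gamma>0$.

By (1), $f(\alpha,\beta)\le\sigma\min(\alpha,\beta)$. If no $\kappa$ exists, there are therefore $\alpha\le\beta$ with $\ell=\alpha+\beta\to\infty$ such that both $\sigma\alpha$ and $f(\alpha,\beta)$ equal $\gamma\ell+o(\ell)$. Let $u,v$ be random strings of these lengths. The nonnegative variable $\sum_iw(u_i,u_i)-S(u,v)$ has mean $o(\ell)$. So whp an optimal alignment matches all but $o(\ell)$ letters of $u$ with equal letters, and it has $o(\ell)$ gaps if $c_{\rm open}>0$.

If $c_{\rm open}>0$, there are only $e^{o(\ell)}$ choices for the set of matched pairs. Each choice succeeds with probability $(\sum_a\mu(a)^2)^{\alpha-o(\ell)}=e^{-\Omega(\ell)}$, a contradiction.

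If $c_{\rm open}=0$, there are $e^{o(\ell)}$ choices for the matched letters of $u$. Embedding a fixed choice greedily into a random string takes a sum of independent, identically distributed waiting times of mean $q$. The lower tail of this sum is exponentially small. Hence $\beta\ge(q-o(1))\alpha$, which gives $\gamma\le\sigma/(q+1)$.

Now align two random strings in rounds. In each round, match the next letter of $s$ to its next occurrence in $t$, and then the next letter of $t$ to its next occurrence in $s$. The rounds are independent and identically distributed. On average a round consumes $q+1$ letters of each string and earns $2\sigma$. For $a\ne b$, with positive probability it consumes $ab^ma$ and $b^maa$. For large $m$ such a round is improved by aligning the two copies of $b^m$. Thus $\gamma>\sigma/(q+1)$, again a contradiction. □

Call $R$ *regular* if it satisfies (5) and $S(R)\le(\gamma+\kappa/2)|R|$. The sides of a regular rectangle differ by a factor of at most $\rho=\sigma/\gamma$. The quantity $\operatorname{def}(R)+2|S(R)-f(R)|+1$ is always nonnegative by (4), and by Lemma 4.2 it is at least $\kappa|R|/2$ if $R$ is irregular. Hence whp every chain of at most $3n/L$ rectangles satisfies

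$$0\le\frac\kappa2\sum_{R\text{ irregular}}|R|\le\sum_R\operatorname{def}(R)+o_L(1)n. \tag{6}$$

For a path $\pi$ from $(0,0)$ to $(n,n)$ put $\Delta(\pi)=2\gamma n-\operatorname{score}(\pi)$. Whp, for every $\pi$, any collection of at most $n/L$ rectangles spanned by edge-disjoint subpaths of $\pi$ satisfies

$$\sum_R\operatorname{def}(R)\le\Delta(\pi)+o_L(1)n. \tag{7}$$

Indeed, by (F1) this holds after the remaining pieces of $\pi$ are added to the sum, and by (6) those pieces contribute at least $-o_L(1)n$.

### 4.2 Frames and stages

**Definition 4.3** (Frames) A *frame* is a nondecreasing sequence of vertices from $(0,0)$ to $(n,n)$. Its *blocks* are the rectangles between consecutive vertices. A corner-to-corner path of a block $B$ is *tight* if its score is at least $S(B)-3K$. Let $g(i)$ be the least position of a vertex in row $i$ on a tight path. Row $i$ is *$D$-narrow* if all such vertices have position at most $g(i)+D$, and *$D$-wide* otherwise.

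The function $g$ is nondecreasing, since it is the pointwise minimum over all concatenations of tight paths.

Given an alignment $\mathcal A$ of three strings $s,t,t'$, pad it to $3n$ columns and cut it after every $T$-th column. This defines the *$T$-frames* of $(s,t)$ and $(s,t')$, whose blocks have sides at most $T$. By (F4) there are only $\exp(O(n\log T/T))$ possible pairs of $T$-frames.

**Lemma 4.4** *For every $\varepsilon>0$ there are $T_0$ and $J$ with the following property. Fix $T_0<T_1<\dots<T_{2J+1}$, each dividing the next. Let $\mathcal A$ be an alignment of three independent random strings, chosen as a function of the strings, whose path $\pi$ on $(s,t)$ satisfies $\mathbb E|\Delta(\pi)|=o(n)$. For large $n$, there are at most $J$ levels $r\ge1$ for which the expected number of $3T_{r-1}^2$-wide rows in the $T_r$-frame of $(s,t)$ exceeds $\varepsilon n$.*

The point is that $T_r$ may be arbitrarily large compared with the width $3T_{r-1}^2$.

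Fix an integer $h$ such that, with $H=h^2$,

$$\kappa H/\rho-(\sigma+16\rho^2K)h\ge3. \tag{8}$$

**Definition 4.5** (Stages) Fix frames for $(s,t)$ and $(s,t')$, integers $D,L$, and $0\le\varphi<L$. The rows congruent to $\varphi$ modulo $L$ are *marked*. For $1\le m\le N=\lfloor(n-\varphi)/(HL)\rfloor$, *stage* $m$ consists of the marked rows $i_p=\varphi+((m-1)H+p)L$, $0\le p\le H$.

The *label* of the stage in $t$ consists of the $H$ words $u^p=t_{g(i_{p-1})+1}\cdots t_{g(i_p)}$ and one bit, which is set if all rows $i_p$ are $D$-narrow. Its label in $t'$ is defined in the same way, with words $v^p$. Put $u=u^1\cdots u^H$ and $v=v^1\cdots v^H$. A stage with both bits set is

- *admissible* if all $2H$ words have length at most $2\rho L$ and $\sigma\min(|u|,|v|)-\gamma(|u|+|v|)\ge\kappa HL/\rho$;
- *conflicting* if $\Gamma:=S(u,v)-\sum_pS(u^p,v^p)\ge L$.

**Lemma 4.6** *For every sufficiently large $L$ there is $\theta>0$ with the following property. For large $n$ and any fixed $s$, frames, $D$ and $\varphi$, the probability over independent random $t,t'$ that at least $3N/4$ stages are admissible and fewer than $\theta n$ are conflicting is at most $e^{-\theta n}$.*

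We first derive the gap from these two lemmas and then prove them.

### 4.3 The linear gap

*Proof of Theorem 3.1(a)* It suffices to consider $k=3$, since the score of each further pair is at most its optimum. By (F3) it suffices to show $\limsup\mathbb E\,v(P)/n<6\gamma$.

Suppose instead that $\mathbb E\,v(P)\ge6\gamma n-o(n)$ along a subsequence. Let $\mathcal A$ be an optimal alignment, with paths $\pi,\pi',\pi''$ on $(s,t),(s,t'),(t,t')$. Each path then falls short of its pairwise optimum by $o(n)$ in expectation. In particular, each has $\mathbb E|\Delta|=o(n)$.

*Choice of scales.* Put $\varepsilon=1/(100H)$ and take $T_0,J$ from Lemma 4.4. Given $T_{r-1}$, put $D_r=3T_{r-1}^2$ and $L_r=C_1D_r$, where $C_1$ is a sufficiently large integer depending only on $\mu$ and the scoring scheme. Let $\theta_r$ be given by Lemma 4.6 for $L_r$. Choose a multiple $T_r$ of $T_{r-1}$ so large that, for large $n$, there are at most $e^{\theta_rn/2}$ pairs of $T_r$-frames.

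By Lemma 4.4, at some level $r\le2J+1$ each of the two frames has at most $\varepsilon n$ expected $D_r$-wide rows. Pass to a subsequence on which $r$ is constant, and drop the index $r$. Choose $\varphi$ so that the expected total number of wide marked rows is at most $2\varepsilon n/L$. A row belongs to at most two stages. By Markov's inequality, with probability at least $1/2$ at most $N/8$ stages contain a wide row.

*Most stages are admissible.* By (F1), replacing $\pi$ by an optimal path in each block where it is not tight gains at least $K$ per block. So whp there are $o(n)$ such blocks, and likewise for $\pi'$. Since $T$ is fixed, they meet $o(n)$ stages. Call a stage *clean* if both its bits are set and its rows meet none of these blocks.

For each marked row $i$, choose a boundary between columns of $\mathcal A$ that is preceded by $i$ letters of $s$. Let $j(i)$ and $j'(i)$ be the numbers of letters of $t$ and $t'$ before it. In a clean stage $0\le j(i)-g(i)\le D$, and the same holds for $t'$.

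Apply (6) and (7) to $\pi$ and $\pi'$, cut at these boundaries. Every rectangle between consecutive marked rows has size at least $L$. So whp, in all but $o_L(1)N+o(n)$ stages, all these rectangles are regular, and all increments of $j$ and $j'$ lie in $[L/\rho,\rho L]$.

For such a stage, the rectangle $R$ spanned by $\pi''$ has size at least $2HL/\rho$. By (6) and (7) for $\pi''$, it is regular with a further $o_L(1)N+o(n)$ exceptions. Its sides then satisfy $\sigma\min(\alpha,\beta)-\gamma|R|\ge2\kappa HL/\rho$. If the stage is also clean, the lengths in its labels differ from these lengths by at most $D=L/C_1$, so it is admissible. Hence at least $3N/4$ stages are admissible with probability at least $1/2-o(1)$.

*The contradiction.* Lemma 4.6 and a union bound over all pairs of frames now give at least $\theta n$ conflicting stages, with probability at least $1/2-o(1)$. All but $o(n)$ of them are clean. In a clean stage, (F1) and (F2) show that the piece of $\pi''$ scores at most $\sum_pS(u^p,v^p)+O(HKD)$, whereas its rectangle has optimum at least $S(u,v)-O(KD)$.

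Each clean conflicting stage therefore allows an exchange that gains $L-O(HKD)\ge1$. Thus $\pi''$ falls short of $S(t,t')$ by $\Omega(n)$ in expectation, a contradiction. □

### 4.4 Narrow rows

*Proof of Lemma 4.4* We take $T_0=L$, with $L$ sufficiently large in terms of $\varepsilon$. In this proof $N=\lfloor n/L\rfloor$, and *window* $m$ is the range of rows from $(m-1)L$ to $mL$, for $1\le m\le N$. The *word* of a rectangle is its substring of $t$.

Let $V_m^r$ be the set of words of all regular rectangles whose row range is window $m$ and whose two corners lie on a common tight path in one of the frames of levels $0,\dots,r$. These sets increase with $r$ and have at most $q^{\rho L+1}$ elements. Call such a set $V$ *thick* if $\sum_{v\in V}\mu(v)>e^{-\sqrt L}$, and *thin* otherwise. We show that a level with many wide rows adds many new words.

*Step 1: For every $r$, the expected number of thick sets $V_m^r$ is at most $o_L(1)N+o(n)$.*

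For each window draw a fresh random word $U_m$ of length $L$. We describe how to adapt $\pi$ if $U_m$ replaces the letters of $s$ in that window.

If $V_m^r$ is thin, let $R_m$ be the rectangle between the first vertices of $\pi$ in rows $(m-1)L$ and $mL$, and realign optimally inside $R_m$. The expected gain over $U_m$ is at least $f(R_m)-S(R_m)-2K$. By Lemma 4.1 the sum of these terms has expectation at least $-o_L(1)n-o(n)$.

If $V_m^r$ is thick, its words of some length $\beta$ have measure at least $e^{-\sqrt L}/(\rho L)$. By (F3) we can choose one of them, $v$, depending on $U_m$, such that $U_m$ and $v$ differ in an expected $O(L^{3/4})$ of their first $\min(L,\beta)$ letters. Let $R$ be a regular rectangle witnessing $v\in V_m^r$. In the corresponding block, exchange $\pi$ for the tight path through the corners of $R$, and then realign inside $R$. By regularity, the expected gain is at least

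$$\sigma\min(L,\beta)-(\gamma+\kappa/2)(L+\beta)-O(L^{3/4})\ge\kappa L/3 .$$

Now resample all windows in one residue class modulo $3T_r$. The exchanges concern disjoint subpaths, so the guaranteed gains add up. The new string is again random and independent of $t$, so the new path has expected score at most $2\gamma n$. Hence the expected total gain is at most $\mathbb E\Delta(\pi)=o(n)$. Summing over the $3T_r$ classes proves Step 1.

*Step 2: Wide rows yield distant regular rectangles.*

Fix $r\ge1$, put $T=T_{r-1}\ge L$, and let $W$ be the number of $3T^2$-wide rows at level $r$. The path $\pi$ advances by more than $T^2$ positions within at most $n/T^2$ rows. In every other wide row, some tight path has a vertex more than $T^2$ positions to the right, or to the left, of all vertices of $\pi$ in that row. One side accounts for at least half of these rows. We describe the right side; the left side is symmetric.

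Let $\pi^+$ be $\pi$ shifted $T$ positions to the right. An *excursion* is a subpath of a tight path whose endpoints lie on $\pi^+$ and whose inner vertices lie strictly to the right of $\pi^+$. Tight paths begin and end on $\pi$, and grid paths cross only at vertices. So each distant vertex found above lies on an excursion, and this excursion spans at least $T^2-T$ positions.

Among these excursions, take a minimal subfamily covering the same rows, and keep the better of its two alternating halves. We obtain $\nu$ excursions with disjoint row ranges that cover at least $(W-n/T^2)/4$ rows. Their rectangles form a chain, because their endpoints lie on $\pi^+$. Hence $\nu\le n/(T^2-T)$.

Shifted back by $T$, these rectangles are spanned by disjoint subpaths of $\pi$. By (F2), the shift changes each optimal score by at most $2KT$. By tightness and (F1), each excursion scores within $5K$ of the optimum of its rectangle.

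Cut each excursion once in every row that is a multiple of $L$ and lies strictly between its end rows. Since $T\nu\le n/(L-1)$, inequality (7) and (F1) show that the resulting chain has total deficit at most $\Delta(\pi)+o_L(1)n$. At least $W/(4L)-o_L(1)N$ of its rectangles occupy a full window, and each of these has size at least $L$. By (6), the regular ones among them form a chain $\mathcal C$ with

$$\mathbb E|\mathcal C|\ge\frac{\mathbb EW}{4L}-o_L(1)N-o(n). \tag{9}$$

The word of a rectangle of $\mathcal C$ in window $m$ belongs to $V_m^r$. Moreover, it lies entirely to the right of every block of level less than $r$ that contains the window, because such a block has sides at most $T$ and meets $\pi$ in both boundary rows of the window. In the symmetric case it lies entirely to the left.

*Step 3: Whp, at most $\varepsilon N/10$ rectangles of $\mathcal C$ have their word in a thin set $V_m^{r-1}$ of their own window.*

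Fix $s$, the $T_0$-frame (which determines all other frames), a side, and a chain of more than $\varepsilon N/10$ rectangles placed as just described. By (F4) there are $\exp(O(N\log L))$ choices apart from $s$.

Reveal $t$ from left to right, or from right to left for the left side. When the word for window $m$ is reached, the set $V_m^{r-1}$ is already determined, while the word is still random. So the probability that all these words fall into their respective sets, and that these sets are thin, is at most $\exp(-\sqrt L\,\varepsilon N/10)$. For large $L$ the union bound proves Step 3.

Finally, suppose that $\mathbb EW>\varepsilon n$. By (9), Step 1 for level $r-1$, and Step 3,

$$\mathbb E\sum_m\bigl(|V_m^r|-|V_m^{r-1}|\bigr)\ge\Bigl(\frac\varepsilon4-\frac\varepsilon{10}-o_L(1)\Bigr)N-o(n)\ge\frac{\varepsilon N}{10}.$$

Since $\sum_m|V_m^r|\le Nq^{\rho L+1}$, this happens for at most $J=\lceil10q^{\rho L+1}/\varepsilon\rceil$ levels. □

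### 4.5 Conflicting stages

*Proof of Lemma 4.6* With $s$ and the frames fixed, the labels in $t$ depend only on $t$, and those in $t'$ only on $t'$. Given all earlier labels, the two labels of a stage are therefore independent. Call a label with word $u$ *heavy* if its conditional probability, given the earlier labels in its string, exceeds $e^{\sqrt L}\mu(u)$. For any history, the sum of $\mu(u)$ over the heavy labels is at most $e^{-\sqrt L}$. After an impossible history we call no label heavy.

*Few labels are heavy.* Prescribe the positions $g(i)$ of the marked rows, all bits, and a set of at least $N/8$ stages. There are $\exp(O(N\log L))$ choices. Reveal $t$ from left to right and read off the words at the prescribed positions. The heavy labels of a stage are known before its word is revealed. So all chosen stages have heavy labels with probability at most $\exp(-\sqrt L\,N/8)$. The same holds for $t'$.

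Call a stage *promising* if it is admissible and neither of its labels is heavy. Except with probability $2e^{-N}$, having $3N/4$ admissible stages implies having $N/2$ promising ones.

*A likely promising stage can conflict.* We claim that there is $\zeta=\zeta(L)>0$ such that, if a stage is promising with conditional probability at least $1/4$, then it is conflicting with conditional probability at least $\zeta$.

Put $\omega=(2\rho L+1)^{-2H}/4$. By averaging, there are admissible lengths for the $2H$ words such that, in each string, the labels that have these lengths, have their bit set and are not heavy have conditional probability at least $\omega$. Discard the labels of conditional probability below $\zeta_0=\omega q^{-2\rho HL}/2$. The remaining labels correspond to sets of words $\mathcal U\subseteq\Sigma^\alpha$ and $\mathcal V\subseteq\Sigma^\beta$, each of $\mu$-measure at least $\omega e^{-\sqrt L}/2$. It suffices to find one pair in $\mathcal U\times\mathcal V$ with $\Gamma\ge L$, for then $\zeta=\zeta_0^2$ works.

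For $1\le d\le hL$, couple random strings $u\in\Sigma^\alpha$ and $v\in\Sigma^\beta$ by setting $v_{j+d}=u_j$ whenever both indices exist, all other letters being independent. The words $u^p$ and $v^p$ are independent for all but at most $4\rho L$ values of $d$. So for some $d$, at most $4\rho h$ of the $H$ pairs are dependent. By (4) and (F2),

$$\mathbb E\sum_pS(u^p,v^p)\le\gamma(\alpha+\beta)+16\rho^2KhL .$$

Aligning the copied letters gives $\mathbb ES(u,v)\ge\sigma(\min(\alpha,\beta)-hL)-2K$. Admissibility and (8) now yield $\mathbb E\Gamma\ge3L-2K$.

By (F3), moving $u$ into $\mathcal U$ and $v$ into $\mathcal V$ changes an expected $O(L^{3/4})$ letters. Each change alters $\Gamma$ by at most $2K$. For large $L$, some pair in $\mathcal U\times\mathcal V$ therefore has $\Gamma\ge L$, as claimed.

*Conclusion.* Let $X_m$ and $Y_m$ indicate that stage $m$ is promising and conflicting, respectively. For sufficiently small $\eta=\eta(L)>0$, the claim gives

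$$\mathbb E\bigl[e^{\eta X_m-Y_m}\mid\text{earlier labels}\bigr]\le\max\Bigl\{1+\frac{e^\eta-1}4,\ e^\eta\Bigl(1-\frac\zeta2\Bigr)\Bigr\}\le e^{\eta/3}.$$

Hence $\sum X_m\ge N/2$ and $\sum Y_m\le\eta N/12$ hold together with probability at most $e^{-\eta N/12}$. The lemma follows for sufficiently small $\theta=\theta(L)$. □

## 5 Limits of the Lagrangian relaxation bound

### 5.1 The root node

Consider $k$ strings of length $m$, and cut each into pieces of length $\ell=\lceil m^{2/3}\log^{1/3}m\rceil$ and a remainder. For $i\ne j$, let $A^{ij}$ be the pairwise alignment that optimally aligns piece $p$ of $s^i$ with piece $p+3$ of $s^j$ whenever both exist, and aligns nothing else. The *shifted solution* chooses $A^{ij}$ or $A^{ji}$ for the pair $\{i,j\}$, each with probability $1/2$.

**Lemma 5.1** *The mean values $\bar x,\bar z$ of the shifted solution satisfy (2) and (3).*

*Proof* Define the offset of a character of $s^j$ from a character of $s^i$ as the difference of their indices. All pairs aligned by $A^{ij}$ have offsets in $(2\ell,4\ell)$, and all pairs aligned by $A^{ji}$ have offsets in $(-4\ell,-2\ell)$. Thus $\bar x\le1/2$, which gives (3). By the definition of $z$, an alignment arc with $\bar z=1$ increases the index by more than $2\ell$. An arc with $\bar z=1/2$ changes it by more than $-4\ell$.

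In a cycle that violates (2), all alignment arcs have $\bar z=1$, except for at most one with $\bar z=1/2$. If there are at least three alignment arcs, the index increases around the cycle, which is impossible. If there are two, the cycle involves a single pair of strings, and both $A^{ij}$ and $A^{ji}$ satisfy its inequality. □

*Proof of Theorem 3.1(b)* The score of $A^{ij}$ is at least the sum of the optimal scores of its $\lfloor m/\ell\rfloor-3$ pairs of pieces, minus $2K$. By Lemma 4.1, this lower bound has mean at least

$$2\gamma m-O\bigl(\ell+m\sqrt{\log\ell/\ell}\bigr)=2\gamma m-O(m^{2/3}\log^{1/3}m). \tag{10}$$

Take $m=n$. By (F3), these lower bounds and all $S(s^i,s^j)$ are whp within $n^{2/3}$ of their means. Since $f(n,n)\le2\gamma n$, Lemma 5.1 and weak duality prove the claim. □

### 5.2 Branch and bound

*Proof of Theorem 3.1(c)* By (a), there is $c_0>0$ such that whp $v(P)\le\mathrm{PUB}-c_0n$. For a constant $m$, divide the indices $1,\dots,n$ into $\lfloor n/(m+1)\rfloor$ segments of length $m$, each followed by a *separator* of length one, and a remainder. Separators and the remainder also count as segments.

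A *state* assigns multiple alignments to some segments, which we call *resolved*. Initially we resolve each separator by putting its $k$ letters in one column, and resolve the remainder arbitrarily. A *completion* of a state resolves all other segments and concatenates the results.

Over the completions of any state, each variable depends on at most one segment. This is clear for $x$. It holds for $y$ because no gap contains a separator. The variable $z_{(u,v)}$ is 1 if $u$ lies in an earlier segment than $v$, and 0 if it lies in a later one. Otherwise it depends only on their common segment.

The *fractional solution* of a state uses two equally likely alignments for each pair $\{i,j\}$. Both follow the state on the resolved segments. On all other segments, one uses $A^{ij}$ and the other uses $A^{ji}$. Each of the two is induced by some completion, so it respects every fixing that all completions satisfy.

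This solution satisfies (2) and (3). Indeed, neither a positioning arc nor an arc with $\bar z>0$ leads to an earlier segment, so a violated cycle would lie within one segment. The same is true of a violated inequality (3). Within a resolved segment the inequalities are valid, and within any other segment Lemma 5.1 applies.

By (10), (F1) and the law of large numbers, we can fix $m$ so that the initial fractional solution has value at least $\mathrm{PUB}-c_0n/4$ whp. Resolving one segment changes the value by at most a constant $C_2$. Put $d=\lfloor c_0n/(4C_2)\rfloor$. After at most $d$ further resolutions, the value is still at least $v(P)+c_0n/2$.

Say that a state *fits* a node of the tree if all its completions satisfy the fixings of that node. The initial state fits the root. For $c<c_0/2$, a node fitted by a state with at most $d$ further resolutions cannot be a leaf of a tree that certifies $v(P)+cn$.

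Consider the branching variable at such a node. If it is constant over all completions, the same state fits one child, and we move to that child. Otherwise it depends on one unresolved segment. Resolving this segment in two suitable ways gives a fitting state for each child. By induction the tree has at least $2^d$ leaves. Decreasing $c$ completes the proof. □

## 6 Large alphabets

*Proof of Theorem 3.2* Kiwi et al. (2005) prove that the expected length of a longest common subsequence of two uniform random strings is $(\gamma_q+o(1))n$, where $\gamma_q\sqrt q\to2$ as $q\to\infty$. By (F3) and Theorem 3.1(b), whp $v(LR)=\Theta(k^2n/\sqrt q)$. Put $\delta=\lfloor\frac12\sqrt{q/k}\rfloor$ and $N=\lceil n/\delta\rceil$. It remains to show that $v(P)=\Theta(kN)$ whp.

For the lower bound, cut the strings into cells of $\delta$ letters, and consider the $k$ cells with a given index. As $q\to\infty$, the probability that two given cells share a letter tends to $1-e^{-1/(4k)}>1/(5k)$. Given these two cells, the probability that another cell shares a letter with either is at most $2k\delta^2/q\le1/2$. So the expected number of such isolated pairs is at least $(k-1)/20$. Isolated pairs involve disjoint strings and can all be matched. The law of large numbers gives $v(P)=\Omega(kN)$.

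For the upper bound, three strings have a common subsequence of length $l$ with probability at most $\binom nl^3q^{-2l}$. This tends to zero for $l=\lceil3nq^{-2/3}\rceil$. Hence whp the columns containing three equal letters contribute $O(k^5nq^{-2/3})$ to any alignment, which is at most $kN$ for large $q$. In the other columns, the matching pairs are disjoint.

Cut an alignment into at most $N$ groups of consecutive columns, each with at most $2k\delta$ letters. For every cut and every string, record the number of preceding letters, rounded down to a multiple of $\delta$. There are at most $4^{kN}$ possible records. A record confines each group to $4k\delta$ characters, and hence confines all aligned pairs to a set of at most $8k^2\delta^2N\le2kqN$ pairs. For $l=11kN$, the probability that some record admits $l$ disjoint matching pairs is at most

$$4^{kN}\binom{2kqN}{l}q^{-l}\le4^{kN}(2e/11)^{11kN}\to0 .$$

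Thus $v(P)\le12kN$ whp. □

## 7 Conclusion

For every scoring scheme satisfying (1), three or more independent random strings lose a linear amount when their pairwise alignments are required to be consistent. The lifted mixed cycle inequalities detect a vanishing fraction of this loss, and branching on single variables needs exponentially many nodes to find the rest. Since we allowed optimal multipliers and knowledge of the optimum, neither a better dual method nor a better primal heuristic changes this conclusion.

Our results are asymptotic and do not predict running times at benchmark sizes. They do not cover related sequences, general disjunctions, or cutting planes other than (2) and (3). Any relaxation that closes a constant fraction of the gap on random strings must cut off the shifted solution of Sect. 5.1, which makes this solution a simple test for new classes of inequalities.
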